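# Averaged Surrogates Match Empirical Risk Minimization in One Pass, Regardless of Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic surrogate methods read each training point once and keep only a summary of the past. Their guarantees deteriorate on badly conditioned or non-smooth problems, where empirical risk minimization (ERM) may still work well. We close this gap for convex losses. Our algorithm makes one pass, evaluates at most two subgradients per point, and stores $\tilde O(p^2)$ numbers in dimension $p$. It minimizes the empirical risk of almost the whole sample to within a small fraction of the statistical error of the instance. It requires neither smoothness nor strong convexity, and its analysis involves no condition number.

For arbitrary Lipschitz convex losses and $n$ points, the excess risk is at most a constant times the localized bound for ERM on about $n/\log n$ points, plus $\tilde O(p/n)$. The optimization error is $\tilde O((p/n)^{3/4})$, and the exponent $3/4$ is optimal for one-pass methods with limited memory. Under quadratic growth, the output inherits the limit laws of ERM. Finally, any average of $n$ Lipschitz convex functions can be minimized to accuracy $\varepsilon$ with $\tilde O(n+p/\varepsilon)$ subgradients.

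## 1 Introduction

Surrogate methods replace an objective by a simpler model and optimize the model instead. The stochastic majorization-minimization scheme of Mairal [20] applies this idea to an expected cost. Each training point contributes a surrogate of its loss to a running average and is then discarded, so memory does not grow with the sample size. The hope behind such schemes [5] is that one pass will be as accurate as ERM, which keeps all the data. Their rates, however, depend on constants measured in a fixed norm, whereas ERM is unaffected by linear changes of variables. The paper [20] closes by asking for surrogates that exploit curvature in order to handle badly conditioned data.

In this paper, we answer that question for convex losses. We construct a surrogate of the empirical risk that has exactly the curvature of the expected cost, and we minimize it using a small part of the stream. No Hessian is estimated, and none needs to exist.

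Matching ERM in one pass is an old goal. Averaged stochastic gradient descent does so asymptotically on regular problems [24], as do stochastic Newton methods (see [14]). Extensions to constrained and non-smooth problems [9, 10] are also asymptotic, and rely on a smooth active manifold and a nondegeneracy condition. The closest non-asymptotic result is that of Frostig, Ge, Kakade and Sidford [12]; see also [7, 17]. These works require smoothness and strong convexity, with a sample size that grows polynomially in a condition number. Full-matrix online methods [11, 15] largely remove conditioning, but their bounds charge all $p$ directions with the noise of the worst one. To our knowledge, no earlier one-pass method tracks ERM on general convex problems.

Our scheme has the two loops of variance reduction [12, 16], a technique usually tied to smoothness. We use instead that the error of a linearization is non-negative and therefore concentrates in relative terms, as Carmon, Livni and Yehudayoff [6] did for ERM. Linearizing at a single point is not accurate enough for our analysis, so we average linearizations taken at many iterates, as in [20].

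The main step is to find suitable iterates from very noisy subgradients. We do so with a soft center-of-gravity method that produces an accuracy certificate [22] in which no iterate has a large weight. It draws on truncated linear models [1], on log-concave localization [4, 23], and on the observation that a cut need only be accurate in the direction of the optimum [21].

Section 2 introduces the surrogates. Section 3 presents the algorithm, its analysis and lower bounds, Section 4 gives applications, and Section 5 concludes. All proofs are in the appendix.

## 2 Optimization with Averaged Affine Surrogates

We consider
$$\min_{\theta\in\Theta}\ \big[f(\theta)\triangleq\mathbb E_x[\ell_x(\theta)]\big],$$
where $\Theta\subset\mathbb R^p$ is compact and convex with non-empty interior. The losses are convex, and integrable in $x$, on a neighborhood of $\Theta$. A convex penalty, such as the $\ell_1$-norm, can be included through one epigraph variable. We fix a minimizer $\theta^\star$, write $\mathcal E(\theta)\triangleq f(\theta)-f(\theta^\star)$, and denote by $\nabla\ell_x$ a measurable choice of subgradient. As in [20], we assume that the quantities we manipulate are measurable. The letters $c$ and $C$ denote positive universal constants.

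The surrogate of $\ell_x$ at an *anchor* $z\in\Theta$ and its approximation error are
$$g_x(u,z)\triangleq\ell_x(z)+\nabla\ell_x(z)^\top(u-z),\qquad h_x(u,z)\triangleq\ell_x(u)-g_x(u,z)\ge0.$$
Unlike those of [20], these surrogates are minorants. We set $h(u,z)\triangleq\mathbb E_x[h_x(u,z)]$ and, for a distribution $\mu$ of anchors, $h(u,\mu)\triangleq\mathbb E_{z\sim\mu}[h(u,z)]$.

Give each point $x_i$ of a batch an independent anchor $z_i\sim\mu$. The empirical risk of the batch is the average $\bar g$ of the affine functions $g_{x_i}(\cdot,z_i)$, plus the average of the errors. We can store $\bar g$ but not the errors, so we replace them by their expectation:
$$\Phi\triangleq\bar g+h(\cdot,\mu).\tag{1}$$
This function differs from $f$ by an affine function. It is close to the empirical risk when the errors are small, in the following sense.

**Definition 2.1 (Accurate Anchors).** A distribution $\mu$ on $\Theta$ is *$r$-accurate* if $\mathcal E\le r$ on its support and $h(u,\mu)\le r+7\mathcal E(u)$ for all $u\in\Theta$.

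Several anchors may be needed. Take $f(\theta)=\max_j\theta[j]$ on the hyperplane $\sum_j\theta[j]=0$, with coordinate vectors as subgradients. For every single anchor, $h(u,z)=p\,\mathcal E(u)$ along some ray. Averaging over one anchor per coordinate gives $h(u,\mu)=\mathcal E(u)$.

Let $\|Z\|_{\psi_1}\triangleq\inf\{R>0:\mathbb E[e^{|Z|/R}]\le2\}$. We measure the size of the errors relative to the excess risk by
$$\nu(\varepsilon)\triangleq\max\Big\{1,\ \sup_{u,z\in\Theta}\frac{\|h_x(u,z)\|_{\psi_1}}{\varepsilon+\mathcal E(u)+\mathcal E(z)}\Big\},$$
where the supremum also runs over the choices of subgradients. This quantity is affine invariant, and adding zero-mean linear noise to the losses does not change it.

- **Bounded errors.** If $h_x\le B$, then $\nu(\varepsilon)\le\max\{1,\,3B/(2\varepsilon)\}$ for every data distribution.
- **Least squares.** For a sub-Gaussian design $a$, we have $h_x(u,z)=\frac12(a^\top(u-z))^2$. Thus $\nu(\varepsilon)$ is bounded in terms of the sub-Gaussian constant alone, whatever the covariance.
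- **Least absolute deviations.** For a centered Gaussian design with covariance $A$ and standard Gaussian noise, $f(\theta)=\sqrt{2/\pi}\,(1+\|\theta-\theta^\star\|_A^2)^{1/2}$ and $h_x(u,z)\le2|a^\top(u-z)|$. Thus $\nu(\varepsilon)\le C/\sqrt\varepsilon$ for $\varepsilon\le1$, whatever $A$.

## 3 Stochastic Optimization

Let $L_x$ be the supremum of $d^\top(u-u')$ over $u,u',z\in\Theta$ and $d\in\partial\ell_x(z)$. In any norm, it is at most the largest dual norm of a subgradient times the diameter of $\Theta$. We assume throughout:

**(A)** $\mathbb E[L_x]\le\Delta$ for a known $\Delta$.

Algorithm 1 proceeds in stages. Each stage builds the surrogate (1) from a batch, minimizes it with fresh mini-batches, and selects better anchors. A *center* of a probability density is a point such that every closed half-space containing it has mass at least $1/3$. The densities below are log-concave, so their means are centers (Lemma A.1).

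---

**Algorithm 1: One-Pass Scheme with Averaged Surrogates**

**Input:** $n$ (number of points); $\alpha\in(0,1/2]$; $\Delta$; an integer $\Lambda\ge\log n$.

Set $K=2\Lambda+2$, $T=700p\Lambda$, $N=(10\Lambda+1)T$ and $b=\lfloor\alpha n/(2KN)\rfloor$. Let $\mu$ be any point mass in $\Theta$.

**For** $k=1,\dots,K$:

1. **Averaging.** Read a batch $\mathcal B_k$ of $Nb$ points, or $n-(2K-1)Nb$ points if $k=K$. For each point $x$, draw $z\sim\mu$ and update the running average $\bar g$ of the functions $g_x(\cdot,z)$ over this batch.
2. **Search.** For each $\eta\in\{2^j\Delta: j\in\mathbb Z,\ |j|\le5\Lambda\}$, set $q=0$ and perform $T$ rounds. Number all rounds of the stage $t=1,\dots,N$. In round $t$:
   - let $\theta_t$ be a center of the density proportional to $e^{-q/\eta}$ on $\Theta$;
   - read $b$ points $x$, each with a fresh $z\sim\mu$, and define $\Phi_t=\bar g+\frac1b\sum h_x(\cdot,z)$;
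   - record $v_t=\Phi_t(\theta_t)$ and $d_t=\nabla\bar g+\frac1b\sum\big(\nabla\ell_x(\theta_t)-\nabla\ell_x(z)\big)$;
   - add the function $u\mapsto\max\{d_t^\top(u-\theta_t),-\eta\}$ to $q$.
3. **New anchors.** Among probability vectors $\lambda\in[0,10/T]^N$, choose one minimizing $\max_{u\in\Theta}\sum_t\lambda_td_t^\top(\theta_t-u)$. Let $I$ contain the rounds for which $v_t$ is at most its lower median under $\lambda$. Replace $\mu$ by $\sum_{t\in I}\lambda_t\delta_{\theta_t}\big/\sum_{t\in I}\lambda_t$.

**Output:** any point $\hat\theta$ in the support of $\mu$.

---

Each training point is used for at most two evaluations of its loss and subgradient. The algorithm stores $O(p^2\Lambda^2)$ real numbers. It also computes $O(p\Lambda^3)$ centers and solves $K$ convex programs, whose sizes depend on $n$ only through $\Lambda$. We treat these subroutines as exact; centers can be found by log-concave sampling [19].

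### 3.1 Convergence Analysis - General Convex Case

For a batch $\mathcal B$ with empirical risk $F_{\mathcal B}$, define its *statistical error*
$$\omega(\mathcal B)\triangleq\sup_{\theta\in\Theta}\Big\{\big|F_{\mathcal B}(\theta)-F_{\mathcal B}(\theta^\star)-\mathcal E(\theta)\big|-\tfrac12\mathcal E(\theta)\Big\}.$$
This is the kind of quantity that localized analyses of ERM control [2, 18]. Directly from the definition,
$$\mathcal E(\theta)\le2\omega(\mathcal B)+2\big(F_{\mathcal B}(\theta)-\min_\Theta F_{\mathcal B}\big).\tag{2}$$
We write $\bar\omega\triangleq\max_k\omega(\mathcal B_k)$ and $F\triangleq F_{\mathcal B_K}$. The last batch contains at least $(1-\alpha)n$ points. When $b\ge1$, every batch contains at least $\alpha n/(4K)$ points.

**Theorem 3.1 (One Pass Solves the Empirical Problem).** *Let $\varepsilon\in[e^{-\Lambda}\Delta,\Delta]$ and $\gamma\in(0,1]$ satisfy*
$$\alpha n\ge C\,p\,\nu(\varepsilon)\,\Lambda^5/\gamma^2.\tag{3}$$
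*Then, with probability at least $1-e^{-\Lambda}$,*
$$F(\hat\theta)-\min_\Theta F\le\gamma\,(\varepsilon+\bar\omega).$$

The algorithm is not given $\varepsilon$, $\gamma$, $\nu$ or $\bar\omega$. The scale $\Delta$ matters only through the requirement $\Lambda\ge\log(\Delta/\varepsilon)$.

The next proposition shows that $\omega$ is governed by the gradient noise at the optimum. Choose $d_x^\star\in\partial\ell_x(\theta^\star)$ with $\mathbb E[d_x^\star]^\top(\theta-\theta^\star)\ge0$ on $\Theta$ (Lemma A.2). Let $\xi_k$ be the average of $d^\star_x-\mathbb E[d_x^\star]$ over $\mathcal B_k$.

**Proposition 3.1 (Size of the Statistical Error).** *Under the conditions of Theorem 3.1, with probability at least $1-e^{-\Lambda}$, for all $k$ and $\theta$,*
$$\big|F_{\mathcal B_k}(\theta)-F_{\mathcal B_k}(\theta^\star)-\mathcal E(\theta)-\xi_k^\top(\theta-\theta^\star)\big|\le\gamma(\varepsilon+\mathcal E(\theta)).$$
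*In particular, if $\gamma\le1/4$,*
$$\omega(\mathcal B_k)\le\gamma\varepsilon+\sup_{\theta\in\Theta}\big\{|\xi_k^\top(\theta-\theta^\star)|-\tfrac14\mathcal E(\theta)\big\}.\tag{4}$$

For a quadratic objective with Hessian $H$, the supremum has expectation at most $2\operatorname{Tr}(H^{-1}\Sigma)/|\mathcal B_k|$, where $\Sigma$ is the covariance of $d_x^\star$. In general, it adapts to the shape of the level sets of $f$.

### 3.2 Convergence Analysis - Lipschitz Case

We now assume:

**(B)** $L_x\le\Delta$ almost surely.

**Corollary 3.1 (Arbitrary Lipschitz Convex Losses).** *Under (B), take $\alpha=1/2$ and $\Lambda=\lceil\log n\rceil$. Suppose that $\kappa_n\triangleq Cp(\log n)^5/n\le1$. With probability at least $1-2/n$,*
$$\mathcal E(\hat\theta)\le4\bar\omega+2\kappa_n\Delta\qquad\text{and}\qquad F(\hat\theta)-\min_\Theta F\le2\kappa_n^{3/4}\Delta.$$

For example, consider $\ell_1$-regularized logistic regression or support vector machines, with predictions and penalty bounded by $B$ on $\Theta$. Then $\Delta=O(B)$. The additive term is $\tilde O(pB/n)$ for every data distribution, with no factor $e^B$ and no dependence on the spectrum of the design.

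### 3.3 Lower Bounds

The factor $p\nu$ in (3) and the exponent $3/4$ cannot be improved, apart from logarithms.

**Proposition 3.2 (Sample Size).** *For every $\nu_0\ge1$, there is a family of problems on $[-1,1]^p$ with $\nu(\varepsilon)\le2\nu_0$ for all $\varepsilon$ and $\mathbb P(\omega(\mathcal B)>0)\le2e^{-|\mathcal B|/(12\nu_0)}$, with the following property. If an algorithm makes two first-order queries per point and achieves $\mathcal E<\frac12\max_\Theta\mathcal E$ with probability at least $1/2$ on every member, then*
$$n\ge\frac{\nu_0(p-2)}{8\log_2(2p)}.$$

**Proposition 3.3 (Optimization Error).** *Let $k$ be large enough and $n\ge k^3$. Let $F$ be the empirical risk of a prescribed block of at least $n/2$ consecutive points. There is a problem in dimension $k+1$, with $L_x\le4k+2$, on which every one-pass algorithm retaining at most $2^{ck}$ bits between points satisfies*
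$$\mathbb P\Big(F(\hat\theta)-\min_\Theta F\ge c\,k^{-1/2}n^{-3/4}\Big)\ge c.$$
*This holds even if the algorithm sees each loss function in full.*

Taking $k$ proportional to $\log n$ covers any fixed polynomial amount of memory. The losses in this construction have long descriptions, so the data cannot simply be stored.

## 4 Applications

### 4.1 Non-Smooth Finite Sums

When the data can be revisited, each batch may consist of complete sweeps, and the statistical error vanishes.

**Proposition 4.1 (Finite Sums).** *Let $f=\frac1n\sum_{i=1}^n\ell_i$ satisfy (B). Let $0<\varepsilon\le\Delta$ and $\Lambda=\lceil C\log(2np\Delta/\varepsilon)\rceil$. A point with $\mathcal E\le\varepsilon$ can be found with probability at least $1-e^{-\Lambda}$ using*
$$O\big(n\Lambda+p\Lambda^5\Delta/\varepsilon\big)$$
*evaluations of individual losses and subgradients, while storing $O(p^2\Lambda^2)$ numbers.*

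Thus polylogarithmically many epochs reach accuracy $p\Delta/n$. For comparison, take unit Lipschitz constant and diameter in the Euclidean norm. Stochastic subgradient descent uses $O(1/\varepsilon^2)$ evaluations, and cutting-plane methods use $\tilde O(np)$. With the stronger proximal oracle, the optimal dimension-free bound is $\tilde O(n+\sqrt n/\varepsilon)$ [26]. At $\varepsilon=p/n$, Proposition 4.1 improves on all three, up to logarithms, when $n\gg p^2$.

### 4.2 Limit Laws for Non-Smooth and Constrained Estimation

**Corollary 4.1 (Fixed Problem).** *Suppose that the subgradients of $\ell_x$ on $\Theta$ have Euclidean norm at most $G_x$, with $\|G_x\|_{\psi_1}<\infty$. Suppose also that $\mathcal E(\theta)\ge\rho\|\theta-\theta^\star\|_2^2$ for some $\rho>0$. With $\alpha=1/\log n$ and $\Lambda=2\lceil\log n\rceil$,*
$$F(\hat\theta)-\min_\Theta F=O_P\big(n^{-5/4}\log^6n\big)\qquad\text{and}\qquad\|\hat\theta-\theta^\star\|_2=O_P(n^{-1/2}).$$

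Classical limit theorems for M-estimators, such as [25, Theorem 5.23] and [13], hold for any consistent $o_P(1/n)$-minimizer of the empirical risk. Since $F$ uses $(1-o(1))n$ points, they apply to $\hat\theta$ with the same limit as for ERM. This includes the non-Gaussian limits caused by weakly active constraints, which lie outside [9, 10].

### 4.3 Efficiency in Growing Dimension

The exact leading term is reached with a sample size nearly linear in $p\nu$.

**Corollary 4.2 (Growing Dimension).** *Consider problems indexed by $n\to\infty$, with positive definite matrices $H$, and set $\varepsilon=\operatorname{Tr}(H^{-1}\Sigma)/n$. Suppose that:*

- *the ellipsoid $\|\theta-\theta^\star\|_H^2\le\Lambda^4\varepsilon$ lies in $\Theta$, and $\mathcal E(\theta)=(\frac12+o(1))\|\theta-\theta^\star\|_H^2$ uniformly on it;*
- *$\varepsilon\in[e^{-\Lambda}\Delta,\Delta]$ and $n\ge Cp\,\nu(\varepsilon)\Lambda^{14}$.*

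*With $\alpha=1/\Lambda$,*
$$\|\hat\theta-\theta^\star+H^{-1}\xi_K\|_H^2=o_P(\varepsilon).$$

The condition number of $H$ is unrestricted. In the least absolute deviations example, $\varepsilon$ is of order $p/n$, and the sample size requirement becomes $n\ge p\Lambda^{O(1)}$.

## 5 Conclusion

For convex losses, an average of affine surrogates, completed by its expected error, is an accurate substitute for the empirical risk. It can be built and minimized in one pass, regardless of conditioning.

The results are theoretical. We have not optimized constants or logarithms, and computing centers is impractical at the dimensions considered in [20]. Nearly quadratic memory cannot be avoided in general, since first-order methods need it to reach high accuracy with $\tilde O(p)$ queries even without noise [8]. It remains open whether $p$ can be replaced by the sparsity level for sparse problems.

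## A Mathematical Background and Useful Results

**Lemma A.1 (Grünbaum's Inequality; see [19]).** *Under a log-concave probability density, every closed half-space containing the mean has mass at least $1/e$.*

**Lemma A.2 (Subgradients of an Expectation [3]).** *Every element of $\partial f(\theta^\star)$ is the expectation of a measurable selection from $\partial\ell_x(\theta^\star)$. In particular, this holds for a subgradient certifying the optimality of $\theta^\star$ on $\Theta$.*

Unless stated otherwise, distances refer to the norm with unit ball $\Theta-\Theta$. In this norm, $\ell_x$ is $L_x$-Lipschitz, $h_x(\cdot,z)$ is $2L_x$-Lipschitz, and $f$ is $\Delta$-Lipschitz. Moreover, $h_x\le2L_x$ and $\mathcal E\le\Delta$. For $\kappa\le1$, the set $\Theta$ has a $\kappa$-net with at most $(3/\kappa)^p$ points.

Let $\bar L\triangleq e^{3\Lambda}\Delta$, and let $\mathcal L$ be the event that every point read has $L_x\le\bar L$. By Markov's inequality, $\mathbb P(\mathcal L^c)\le e^{-2\Lambda}$. On $\mathcal L$, we have $\bar\omega\le2\bar L$.

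## B Auxiliary Lemmas

### B.1 Concentration and Certificates

**Lemma B.1 (Relative Deviations).** *Let $R>0$, $\beta\in(0,1]$ and $m\le e^\Lambda$. Consider $J$ successive groups. Conditionally on the past, group $t$ consists of $m$ i.i.d. copies of a variable $Z_t\ge0$ with $\mathbb E[e^{Z_t/R}]\le2$. Let $\hat a_t$ be their average, $a_t$ their conditional mean, and $X_t\triangleq(|\hat a_t-a_t|-\beta a_t)_+$. With probability at least $1-e^{-s}$,*
$$\sum_{t=1}^JX_t\le\frac{8\Lambda R}{\beta m}(2J+s).$$

*Proof.* Let $\tau=\beta/(8\Lambda R)$ and $y=\tau Z_t$. We use $e^{\pm y}\le1\pm y+\frac12y^2e^y$. If $Z_t\le4\Lambda R$, then $y\le\beta/2$, and the last term is at most $\beta y$. Otherwise it is at most $e^{2y}\le e^{Z_t/(4R)}\le e^{-3\Lambda}e^{Z_t/R}$. Conditionally on the past, this gives
$$\mathbb E[e^{\pm\tau Z_t}]\le\exp\big(\pm\tau a_t+\beta\tau a_t+2e^{-3\Lambda}\big).\tag{5}$$
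Taking $m$-th powers yields $\mathbb E[e^{m\tau X_t}]\le1+2\exp(2me^{-3\Lambda})\le4$. Hence $\mathbb E[\exp(m\tau\sum_tX_t)]\le4^J$, and Markov's inequality concludes. ∎

Write $c_t(u)\triangleq d_t^\top(\theta_t-u)$. Call a probability vector *spread* if its entries are at most $10/T$. The next lemma is deterministic.

**Lemma B.2 (Spread Certificates).** *Consider the $T$ rounds associated with one value of $\eta$. Suppose that $|c_t|\le e^{8\Lambda}\eta$ on $\Theta$, and that some $u^\star\in\Theta$ satisfies $c_t(u^\star)\ge-\eta$ in all these rounds. Then some spread vector $\lambda$ supported on these rounds satisfies $\sum_t\lambda_tc_t\le\eta$ on $\Theta$.*

*Proof.* Round $t$ multiplies the unnormalized density by $\exp(\min\{c_t/\eta,1\})$. This factor is at most $e$ everywhere. It is at most $1$ on $\{c_t\le0\}$, which has mass at least $1/3$. Since $\frac13+\frac23e\le e^{0.77}$, the concave function $W\triangleq\sum_t\min\{c_t/\eta,1\}$ satisfies
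$$\int_\Theta e^{W}\le e^{0.77T}\operatorname{vol}(\Theta).$$

Let $\bar u$ maximize $W$, and set $\kappa=e^{-8\Lambda}/200\ge e^{-14\Lambda}$. By concavity and $|W|\le Te^{8\Lambda}$, we have $W\ge W(\bar u)-0.01T$ on $(1-\kappa)\bar u+\kappa\Theta$. This set has volume $\kappa^p\operatorname{vol}(\Theta)$. Therefore
$$\max_\Theta W\le0.78T+14p\Lambda=0.8T.$$

Now $\min\{a,1\}=\min_{w\in[0,1]}(wa+1-w)$. By the minimax theorem, there is $w\in[0,1]^T$ such that
$$\sum_tw_t\big(c_t(u)/\eta-1\big)\le-0.2T\quad\text{for all }u\in\Theta.$$
At $u=u^\star$, the left side is at least $-2\sum_tw_t$, so $\sum_tw_t\ge T/10$. The vector $\lambda=w/\sum_tw_t$ has the required properties. ∎

### B.2 Analysis of One Stage

In this subsection, $\varepsilon\in[e^{-\Lambda}\Delta,\Delta]$, $\nu=\nu(\varepsilon)$, $\gamma\le10^{-3}$, and
$$b\ge C_1\nu\Lambda^2/\gamma^2\tag{6}$$
for a large universal constant $C_1$. Since $b\le e^\Lambda$, we have $\gamma\varepsilon\ge e^{-2\Lambda}\Delta$.

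Condition on the previous stages, and suppose that $\mu$ is $r$-accurate with $\varepsilon\le r\le40\bar L$. Let $\mathcal B$ be the current batch, $\omega=\omega(\mathcal B)$, and $u^\star$ a minimizer of the surrogate $\Phi$ in (1). Define
$$\bar r\triangleq r+\omega,\qquad S(u)\triangleq\bar r+\mathcal E(u),\qquad h_t(u)\triangleq\frac1b\sum_{x\text{ in round }t}h_x(u,\theta_t).$$

**Lemma B.3 (Accuracy of the Surrogates).** *The probability that $\mathcal L$ holds and one of the following statements fails is at most $e^{-4\Lambda}$.*

1. *For all $u$, $|\Phi(u)-F_{\mathcal B}(u)|\le\gamma(r+\mathcal E(u))$.*
2. *For all $t$ and $u\in\{\theta_t,u^\star\}$, $|\Phi_t(u)-\Phi(u)|\le\gamma S(u)$.*
3. *For all $u$ and all spread $\lambda$, $\sum_t\lambda_t|\Phi_t(u)-\Phi(u)|\le\gamma S(u)$.*
4. *For all $u$ and all spread $\lambda$,*
$$\sum_{t:\ \mathcal E(\theta_t)\le4\bar r}\lambda_t\big(h(u,\theta_t)-2h_t(u)\big)_+\le\gamma S(u).$$

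*Proof.* Fix an $e^{-8\Lambda}$-net of $\Theta$ with at most $e^{10p\Lambda}$ points. We apply Lemma B.1 with $\beta=\gamma/28$. For statements 1, 3 and 4, we first prove the bounds on the net, with $\gamma/2$ in place of $\gamma$.

**Statement 1.** The difference $F_{\mathcal B}(u)-\Phi(u)$ is the centered average of $m\ge Nb$ copies of $h_x(u,z)$, with $z\sim\mu$. Since $\mu$ is $r$-accurate, their mean is at most $7(r+\mathcal E(u))$, and we may take $R=2\nu(r+\mathcal E(u))$. With $J=1$ and $s=20p\Lambda$, the deviation is at most
$$\Big(\frac\gamma4+\frac{Cp\nu\Lambda^2}{\gamma Nb}\Big)(r+\mathcal E(u)),$$
which suffices by (6).

We now condition on the averaging step, which fixes $\Phi$, $u^\star$ and $S$. Note that $\theta_t$ is determined before the points of round $t$ are read.

**Statement 2.** The difference $\Phi_t(u)-\Phi(u)$ is the centered average of $b$ copies of the same variable. Taking $R=5\nu S(u)$, $J=1$ and $s=10\Lambda$ bounds it by
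$$\Big(\frac\gamma4+\frac{C\nu\Lambda^2}{\gamma b}\Big)S(u)\le\gamma S(u).$$

**Statement 3.** Use the same $R$ with $J=N$ and $s=20p\Lambda$. Simultaneously for all spread $\lambda$,
$$\sum_t\lambda_tX_t\le\frac{10}T\sum_tX_t\le\frac{C\nu\Lambda S(u)}{\gamma b}\cdot\frac{N+p\Lambda}{T}\le\frac\gamma4S(u),\tag{7}$$
since $(N+p\Lambda)/T=O(\Lambda)$. It remains to add $\beta h(u,\mu)\le\gamma S(u)/4$.

**Statement 4.** Take $Z_t=h_x(u,\theta_t)$ if $\mathcal E(\theta_t)\le4\bar r$, and $Z_t=0$ otherwise. The value $R=5\nu S(u)$ is again admissible, so (7) holds for these variables. In the rounds considered, $(h(u,\theta_t)-2h_t(u))_+\le2X_t$, because $\beta\le1/2$.

**Extension from the net.** The total failure probability is at most $3e^{-10p\Lambda}+2Ne^{-10\Lambda}\le e^{-4\Lambda}$. On $\mathcal L$, the left sides of statements 1, 3 and 4 are $6\bar L$-Lipschitz in $u$, and the right sides are $\bar L$-Lipschitz. Leaving the net costs at most $7\bar Le^{-8\Lambda}\le\gamma\varepsilon/2$. ∎

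A single mini-batch is too small to be accurate at all $u$. Statements 3 and 4 hold uniformly because a spread vector uses at least $T/10$ mini-batches.

**Lemma B.4 (Improvement of the Anchors).** *Suppose that $\mathcal L$ and the four statements hold. Then the new distribution $\mu'$ is $(r/2+9\omega)$-accurate, and every $\theta$ in its support satisfies*
$$F_{\mathcal B}(\theta)-\min_\Theta F_{\mathcal B}\le130\gamma\bar r.$$

*Proof.* Write $\Phi^\star=\Phi(u^\star)$ and $G=\Phi-\Phi^\star$.

**Comparison of $G$ and $\mathcal E$.** Statement 1 and the definition of $\omega$ give
$$(\tfrac12-\gamma)\mathcal E(u)-\omega-\gamma\bar r\le\Phi(u)-F_{\mathcal B}(\theta^\star)\le(\tfrac32+\gamma)\mathcal E(u)+\omega+\gamma\bar r.$$
Statement 1 also gives $\Phi(\theta^\star)-F_{\mathcal B}(\theta^\star)\le\gamma\bar r$. Hence $\Phi^\star-F_{\mathcal B}(\theta^\star)\in[-\omega-\gamma\bar r,\gamma\bar r]$, and
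$$G\le(\tfrac32+\gamma)\mathcal E+2\omega+2\gamma\bar r,\qquad\mathcal E\le3G+3\omega+6\gamma\bar r,\qquad S\le3G+5\bar r.\tag{8}$$

**Existence of a certificate.** The function $\Phi_t$ differs from the empirical risk of round $t$ by an affine function. Therefore
$$c_t(u)=v_t-\Phi_t(u)+h_t(u).\tag{9}$$
Set $y_t\triangleq v_t-\Phi^\star+5\gamma\bar r$. Statement 2 and (8) give
$$y_t\ge\tfrac12G(\theta_t)\ge0,\qquad\Phi_t(u^\star)\le\Phi^\star+5\gamma\bar r.\tag{10}$$
Thus $c_t(u^\star)\ge-10\gamma\bar r$ for every $t$.

Since $e^{-2\Lambda}\Delta\le\gamma\bar r\le\bar L/20$, the grid of the algorithm contains some $\eta\in[10\gamma\bar r,20\gamma\bar r]$. Moreover, $|c_t|\le3\bar L\le e^{8\Lambda}\eta$. By Lemma B.2, the vector chosen in step 3 satisfies $\sum_t\lambda_tc_t\le20\gamma\bar r$ on $\Theta$. Combining this with (9) and statement 3, for every $u$,
$$\sum_t\lambda_ty_t+\sum_t\lambda_th_t(u)\le G(u)+25\gamma\bar r+\gamma S(u).\tag{11}$$
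All terms on the left are non-negative.

**The retained iterates are nearly optimal.** At $u=u^\star$, (11) gives $\sum_t\lambda_ty_t\le30\gamma\bar r$. By the definition of the median, $y_t\le60\gamma\bar r$ for $t\in I$. For these rounds, (10) and (8) imply
$$G(\theta_t)\le120\gamma\bar r,\qquad\mathcal E(\theta_t)\le3\omega+366\gamma\bar r\le4\bar r.\tag{12}$$
Statement 1 now gives $F_{\mathcal B}(\theta_t)\le\Phi^\star+125\gamma\bar r$. For any $u$, it also gives
$$F_{\mathcal B}(u)\ge\Phi^\star+G(u)-\gamma S(u)\ge\Phi^\star-5\gamma\bar r.$$
This proves the optimization bound.

**The new anchors are accurate.** The set $I$ has weight at least $1/2$. By (12), statement 4 applies to it. Using statement 4, then (11) and (8),
$$\begin{aligned}h(u,\mu')&\le4\sum_t\lambda_th_t(u)+2\gamma S(u)\\&\le4G(u)+100\gamma\bar r+6\gamma S(u)\\&\le(6+10\gamma)\mathcal E(u)+8\omega+114\gamma\bar r.\end{aligned}$$
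Together with (12), this shows that $\mu'$ is $(8\omega+366\gamma\bar r)$-accurate. Finally, $8\omega+366\gamma\bar r\le9\omega+r/2$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 3.1

Apply Section B.2 with $\gamma'=\gamma/2500$. Since $KN=O(p\Lambda^3)$, condition (3) implies (6) for $\gamma'$.

The initial point mass is $r_0$-accurate with $r_0=2\Delta$. Define
$$r_k\triangleq\max\{\varepsilon,\ r_{k-1}/2+9\omega(\mathcal B_k)\}.$$
By induction, $r_k\le\varepsilon+18\bar\omega+2^{1-k}\Delta$, which is at most $40\bar L$ on $\mathcal L$. Lemmas B.3 and B.4 show that, for every $k$, the anchors after stage $k$ are $r_k$-accurate. The total failure probability is at most $e^{-2\Lambda}+Ke^{-4\Lambda}\le e^{-\Lambda}$.

Since $2^{2-K}\Delta\le\varepsilon$, we have $r_{K-1}\le2\varepsilon+18\bar\omega$. Lemma B.4 for the last stage gives
$$F(\hat\theta)-\min_\Theta F\le130\gamma'(2\varepsilon+19\bar\omega)\le\gamma(\varepsilon+\bar\omega).\qquad∎$$

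### C.2 Proof of Proposition 3.1

Use the subgradients $d_x^\star$ at $\theta^\star$. Then $h(\cdot,\theta^\star)\le\mathcal E$, so $\delta_{\theta^\star}$ is $\varepsilon$-accurate. The expression inside the absolute value is the centered average of $h_x(\theta,\theta^\star)$ over $\mathcal B_k$. Statement 1 of Lemma B.3, with $r=\varepsilon$ and parameter $\gamma'$, bounds it for each batch. A union bound gives the first claim, and (4) follows from the definition of $\omega$. ∎

### C.3 Proof of Corollary 3.1

Under (B), $\nu(\varepsilon)\le3\Delta/\varepsilon$ for $\varepsilon\le\Delta$. Apply Theorem 3.1 with $\varepsilon=\kappa_n\Delta$ and $\gamma=1$. The first bound follows from (2).

For the second, take $\varepsilon=\sqrt{\kappa_n}\,\Delta$ and $\gamma=\kappa_n^{1/4}$. Each batch has at least $cn/\log n$ points. Hoeffding's inequality on a $1/n$-net gives $\bar\omega\le C\Delta\sqrt{p\log^2n/n}\le\varepsilon$ with probability at least $1-1/n$.

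Here $\mathcal L$ holds almost surely, so each application of the theorem fails with probability at most $Ke^{-4\Lambda}\le1/(2n)$. ∎

### C.4 Proof of Proposition 3.2

For $s\in\{\pm1\}^p$, let $\phi_s(\theta)=\max_j(1-s[j]\theta[j])$. Take $\ell_x=x\phi_s$, where $x$ is Bernoulli with mean $1/\nu_0$. Then $\mathcal E=\phi_s/\nu_0$. All affine pieces are non-negative on the cube, so $h_x(u,z)\le\nu_0\mathcal E(u)$ and $\nu\le2\nu_0$. Also, $\omega(\mathcal B)=0$ whenever the batch mean of $x$ lies in $[1/(2\nu_0),3/(2\nu_0)]$. The Chernoff bound gives the stated probability.

Let $s$ be uniform, and let the oracle return one maximal affine piece. A query has at most $2p$ possible answers when $x=1$, and reveals nothing about $s$ when $x=0$. With probability at least $3/4$, at most $4n/\nu_0$ points have $x=1$. A successful output has $\phi_s<1$ and therefore determines $s$. Its probability is at most $\frac14+(2p)^{8n/\nu_0}2^{-p}$, which proves the claim. ∎

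### C.5 Proof of Proposition 3.3

**Construction.** Let the block have $m$ points, and set $q=c_1\sqrt m/k$ for a small constant $c_1$. Write $\theta=(y,t)\in[-1,1]^k\times[-1,1]$ and $V=\{\pm1\}^k$. A data point has three independent parts: a uniform $\zeta\in V$, a Bernoulli variable $\chi$ with mean $q/m$, and a uniform table $s:V\to\{\pm1\}$. Its loss is
$$\ell(y,t)=\zeta^\top y+\chi\max_{v\in V}\{s(v)t+v^\top y-k\}.$$
This loss is convex, with $L_x\le4k+2$. The maximum is 1-Lipschitz in each coordinate of $y$, and equals $s(v)t$ at a vertex $y=v$.

Summing over the block, let $Z=\sum_i\zeta_i$ and $Q=\sum_i\chi_i$. Set $v^\star=-\operatorname{sign}Z$, with $\operatorname{sign}0=1$, and $W=\sum_i\chi_is_i(v^\star)$. If $\min_j|Z[j]|\ge Q$, moving $y$ to $v^\star$ does not increase $F$. In that case,
$$m\big(F(y,t)-\min_\Theta F\big)\ge|W|+Wt.\tag{13}$$
Each $Z[j]$ is independent of $Q$ and has atoms of mass at most $C/\sqrt m$. Hence (13) fails with probability at most $C(c_1+k/\sqrt m)$.

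**The memory says little about the first half.** Split the block into halves, and write $W=W_1(v^\star)+W_2$, where $W_1(v)$ sums $\chi_is_i(v)$ over the first half. Let $Y$ be the memory state at the midpoint, with at most $M$ bits. Let $\mathcal G$ be generated by all randomness except the tables of the first half, and let $\mathcal G_1$ be its part up to the midpoint.

Given $\mathcal G$, the variables $W_1(v)$ are independent. Their conditional mutual informations $I_v$ with $Y$ therefore satisfy $\sum_vI_v\le M$. These numbers are $\mathcal G_1$-measurable, so
$$\mathbb E[I_{v^\star}]\le M\,\mathbb E\big[\max_v\mathbb P(v^\star=v\mid\mathcal G_1)\big]\le M(1-c_2)^k$$
for a universal $c_2>0$. Indeed, the expectation factorizes over the $k$ coordinates, and each factor is bounded away from $1$ by the central limit theorem.

Take $M\le2^{ck}$ with $c$ small. By Pinsker's inequality, at a total variation cost tending to zero with $k$, we may treat $W_1(v^\star)$ as independent of $Y$ given $\mathcal G$.

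**Conclusion.** The output $\hat t$ and the sum $W_2$ are functions of $(Y,\mathcal G)$. Note that $q\to\infty$ as $k\to\infty$. With probability at least $1/2$, the first half contains at least $q/4$ points with $\chi=1$, and $|W_2|\le2\sqrt q$. Under the conditional independence above, the central limit theorem then gives $\operatorname{sign}(\hat t)W_1(v^\star)\ge3\sqrt q$ with conditional probability at least a universal $c_3>0$.

On these events, the right side of (13) is at least $\sqrt q$. Choose $c_1$ small compared with $c_3$, and then $k$ large. With constant probability, the error is at least $\sqrt q/m\ge\sqrt{c_1}\,k^{-1/2}n^{-3/4}$. ∎

### C.6 Proof of Proposition 4.1

Let $x$ be uniform on $\{1,\dots,n\}$, and take $b=\lceil C\Lambda^2\Delta/\varepsilon\rceil$. Sample with replacement in the search steps. Let every batch consist of $\lceil Nb/n\rceil$ complete sweeps, with independent anchors. Then $F_{\mathcal B_k}=f$ and $\bar\omega=0$. The number of accesses is at most $K(n+2Nb)$, which is at most $e^\Lambda$ by the choice of $\Lambda$.

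Only statement 1 of Lemma B.3 used independence within these batches. The arithmetic-geometric mean inequality gives
$$\prod_{i=1}^n\mathbb E_z\big[e^{\pm\tau h_i(u,z)}\big]\le\Big(\mathbb E_{x,z}\big[e^{\pm\tau h_x(u,z)}\big]\Big)^n.$$
Thus (5) yields the same exponential moment bound for a sweep as for $n$ independent points. The proof of Theorem 3.1, with $\gamma=1$ and $\nu\le3\Delta/\varepsilon$, now gives $\mathcal E(\hat\theta)\le\varepsilon$. ∎

### C.7 Proof of Corollary 4.1

We have
$$h_x(u,z)\le2G_x\|u-z\|_2\le\frac{2G_x}{\sqrt{\rho\varepsilon}}\big(\varepsilon+\mathcal E(u)+\mathcal E(z)\big).$$
Hence $\nu(1/n)=O(\sqrt n)$, and (3) holds for large $n$ with $\varepsilon=1/n$ and $\gamma=O(n^{-1/4}\log^3n)$.

By (4), $\omega(\mathcal B_k)\le1/n+\|\xi_k\|_2^2/\rho$. Since $\sum_k\mathbb E\|\xi_k\|_2^2=O(K^2/(\alpha n))$, we obtain $\bar\omega=O_P(\log^3n/n)$. For the last batch, $\omega(\mathcal B_K)=O_P(1/n)$. Theorem 3.1 gives the first claim, and (2) gives the second. ∎

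### C.8 Proof of Corollary 4.2

Condition (3) holds with $\gamma=\Lambda^{-4}$. Write $a=\|\theta-\theta^\star\|_H$. By convexity, for large $n$,
$$\mathcal E(\theta)\ge\tfrac14a\min\{a,\Lambda^2\sqrt\varepsilon\}\quad\text{on }\Theta.$$
Also, $\sum_k\mathbb E\|\xi_k\|^2_{H^{-1}}=O(\Lambda^3\varepsilon)$. With probability tending to one, every $\|\xi_k\|_{H^{-1}}$ is thus at most $\Lambda^2\sqrt\varepsilon/16$, and (4) gives
$$\omega(\mathcal B_k)\le\gamma\varepsilon+4\|\xi_k\|^2_{H^{-1}}.$$
Therefore $\bar\omega=O_P(\Lambda^3\varepsilon)$ and $\omega(\mathcal B_K)=O_P(\varepsilon)$.

By Theorem 3.1, $\hat\theta$ minimizes $F$ up to $o_P(\varepsilon)$. By (2), $\|\hat\theta-\theta^\star\|_H^2=O_P(\varepsilon)$. The point $\theta^\star-H^{-1}\xi_K$ satisfies the same bound, and lies in $\Theta$ with probability tending to one. At both points, Proposition 3.1 gives
$$F(\theta)-F(\theta^\star)=\tfrac12\|\theta-\theta^\star+H^{-1}\xi_K\|_H^2-\tfrac12\|\xi_K\|_{H^{-1}}^2+o_P(\varepsilon).$$
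Comparing the two values of $F$ proves the claim. ∎
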